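# A sharp Berry–Esseen theorem for the permutation-free kernel two-sample test

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-MMD test of Shekhar, Kim and Ramdas compares a studentized, sample-split kernel statistic with a Gaussian quantile. Existing guarantees for it are asymptotic, assume four moments of the kernel, and exclude kernels chosen from the pooled data. We prove that its null distribution is within $CN^{-(1-2/p)}\|\bar k\|_p/\|\bar k\|_2$ of the standard normal in Kolmogorov distance, for every $p\in[2,4]$. Here $\bar k$ is the centered kernel, $N$ is the smallest split size, and $C$ is absolute. A matching lower bound shows that four moments are exactly what a uniform root-$N$ rate requires, although two moments suffice for convergence. For comparable sample sizes, we give a necessary and sufficient condition for the Gaussian limit. We also treat data-dependent kernels. With the median heuristic, the error is $O(N^{-1/2})$ in each fixed dimension, uniformly over all atomless distributions.

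## 1 Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent observations, and consider testing $H_0:P=Q$. The kernel-MMD test of Gretton et al. (2012) is usually calibrated by permutations. Shekhar, Kim and Ramdas (2022), henceforth SKR, avoid this cost by splitting the data.

Their first half consists of $n_1$ of the $X$'s and $m_1$ of the $Y$'s. The remaining $n_2$ and $m_2$ observations form the second half, which defines the witness function
$$\hat f(x)=\frac1{n_2}\sum_{i>n_1}k(x,X_i)-\frac1{m_2}\sum_{j>m_1}k(x,Y_j).$$
Let $\bar U_X,\bar U_Y$ be the means of $\hat f$ over the two groups in the first half. Let $\hat\sigma_X^2,\hat\sigma_Y^2$ be the corresponding variances, with divisors $n_1,m_1$. The cross-MMD statistic is
$$T=\frac{\bar U_X-\bar U_Y}{\hat\sigma},\qquad \hat\sigma^2=\frac{\hat\sigma_X^2}{n_1}+\frac{\hat\sigma_Y^2}{m_1},\tag{1}$$
where we set $T=0$ if $\hat\sigma=0$. The test rejects when $T\ge z_{1-\alpha}$. We work under $H_0$ throughout and study
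$$\Delta=\sup_x|\mathbb P(T\le x)-\Phi(x)|,$$
which bounds the size error at all levels simultaneously.

Put $N=\min(n_1,n_2,m_1,m_2)$. The split is *balanced* if $n_1=\lfloor n/2\rfloor$ and $m_1=\lfloor m/2\rfloor$. For an integrable kernel and independent $X,X',X''\sim P$, let
$$\bar k(x,y)=k(x,y)-\mathbb Ek(x,X)-\mathbb Ek(X,y)+\mathbb Ek(X,X'),$$
with norms taken in $L^p(P\otimes P)$.

The main theorem of SKR, in its general form (their Theorem 15), allows $k$ and $P$ to vary with $n$. It gives $\Delta\to0$ for balanced splits if
$$\frac{\|\bar k\|_4^4}{N^2\|\bar k\|_2^4}+\frac{\mathbb E[\bar k(X,X')^2\bar k(X,X'')^2]}{N\|\bar k\|_2^4}\to0,\tag{2}$$
the eigenvalue ratio $\lambda_1^2/\sum_l\lambda_l^2$ of $\bar k$ converges, and $n/m$ has a nonzero limit. This leaves open how large $\Delta$ is, which assumptions are necessary, and whether the kernel may depend on the data.

**Notation.** The letters $c,C$ denote positive absolute constants unless stated otherwise, and $a\lesssim b$ means $a\le Cb$. All kernels are measurable.

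**Paper outline.** Sections 1.1 and 1.2 summarize the results and earlier work. Section 2 states the theorems, and the appendices prove them.

### 1.1 Overview of the main results

Theorem 1 bounds $\Delta$ in finite samples, with no condition on the spectrum, the dimension or $n/m$. For $p=4$, it says that $\Delta$ is at most a constant times the fourth root of the first term of (2). It therefore contains the limit theorems of SKR. Theorem 2 replaces the moment condition by a Lindeberg condition, and Theorem 3 shows that Theorem 1 is optimal for every $p\in[2,4]$.

Theorem 4 gives an observable bound for any kernel chosen without using the group labels. Corollary 5 applies it to the median heuristic. Finally, Theorem 6 shows that, for comparable sample sizes, $T$ is asymptotically standard normal exactly when no single observation dominates the centered cross Gram matrix.

The statistic is unchanged, so existing results on its power and cost still apply.

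### 1.2 Comparisons to related work

**Cross U-statistics.** Kim and Ramdas (2024) introduced the one-sample construction. They condition on the second half and apply the Berry–Esseen bound of Bentkus and Götze (1996). This gives a root-$N$ rate when a moment ratio is bounded over all possible witness directions. Our bound needs only a moment of $\bar k(X,X')$. Lee, Shekhar and Kim (2026) extend cross-MMD to semi-supervised data. Their level guarantee has no eigenvalue condition, but it is asymptotic and assumes a condition of the form (2).

**Other MMD statistics with Gaussian limits.** Gao and Shao (2023) prove a Berry–Esseen bound for the studentized complete MMD statistic. It is informative only when no eigenvalue dominates. Chatterjee and Ramdas (2025) obtain a Gaussian limit for a martingale statistic under fourth-moment conditions.

**Data-dependent kernels.** Permutation tests allow the kernel to be chosen from the unlabeled pooled sample (Biggs, Schrab and Gretton, 2023). SKR use the median heuristic in their experiments, although their theorems do not cover it. Chatterjee and Ramdas (2025, Remark 6) point out the same gap for their test.

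**Student's statistic.** For a kernel of rank one, $T$ is essentially a two-sample $t$-statistic. In the one-sample theory, three moments give the root-$N$ rate (Bentkus and Götze, 1996), and Giné, Götze and Mason (1997) characterize asymptotic normality. Theorem 3 shows that three moments no longer give this rate uniformly at rank two. The proof of Theorem 6 adapts the moment argument of Giné, Götze and Mason to mixtures.

## 2 The null distribution of the cross-MMD statistic

### 2.1 Gaussian approximation under the null hypothesis

In this subsection and the next, $k$ is a nonrandom, integrable, positive definite kernel with $0<\|\bar k\|_2<\infty$.

**Theorem 1.** *For all split sizes and every $p\in[2,4]$,*
$$\Delta\le C\,\frac{\|\bar k\|_p}{\|\bar k\|_2}\,N^{-(1-2/p)}.$$
*In particular, $\Delta\le C\|\bar k\|_4/(\|\bar k\|_2\sqrt N)$.*

This follows from a more general bound. For a function $g$ on a probability space and $u\ge1$, define
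$$[g]_u=\sup\Big\{\int wg^2:\ 0\le w\le1,\ \int w^2\le 1/u\Big\}.\tag{3}$$

**Theorem 2.** *For all split sizes and every $\delta>0$,*
$$\Delta\le C\,\frac{[\bar k]_{N^2}^{1/2}}{\|\bar k\|_2}\le C\left(\delta+\frac{\mathbb E\big[\bar k^2\,\mathbf 1\{|\bar k|>\delta N\|\bar k\|_2\}\big]}{\|\bar k\|_2^2}\right)^{1/2}.$$

Thus $\Delta\to0$ along any sequence $(k_n,P_n)$ for which the last fraction vanishes for each $\delta>0$. For fixed $k$ and $P$, this holds as $N\to\infty$ under the standing assumption $0<\mathbb E\bar k^2<\infty$ alone.

The main difficulty is that the variance of $\hat f$ can be atypically small. A heavy-tailed eigenfunction with a small eigenvalue may then dominate the witness. The proof controls the tails of $\hat f$ on each event where its variance is small.

### 2.2 Optimality of the rate

**Theorem 3.** *Let $n=m=2N$ with a balanced split, let $p\in[2,4]$, and let $B\ge2$. Then*
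$$c\min\{1,BN^{-(1-2/p)}\}\le\sup_{(k,P):\ \|\bar k\|_p\le B\|\bar k\|_2}\Delta\le C\min\{1,BN^{-(1-2/p)}\}.$$
*The lower bound holds already for kernels of rank at most two.*

For example, the worst-case rate under a bounded third-moment ratio is $N^{-1/3}$. Moments beyond the fourth do not help, because the proof exhibits a kernel with $|\bar k|\equiv1$ and $\Delta\ge cN^{-1/2}$.

### 2.3 Kernels chosen from the data

Let $\mathcal U$ consist of the two halves as unordered multisets, without group labels. We now allow $k$ to be any function of $\mathcal U$. It need not be positive definite or integrable.

Put $M_1=n_1+m_1$ and $M_2=n_2+m_2$. Let $A$ be the $M_1\times M_2$ matrix of kernel values between the halves, centered so that all row and column sums vanish. Let $K$ be $A$ divided by the root mean square of its entries. Write $r_i$ and $c_j$ for the root mean squares of the rows and columns of $K$.

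Define $\hat\varepsilon$ as the infimum of the $\varepsilon>0$ for which each of
$$\frac1{M_1}\sum_{r_i>\varepsilon\sqrt N}r_i^2,\qquad\frac1{M_2}\sum_{c_j>\varepsilon\sqrt N}c_j^2,\qquad\frac1{M_1M_2}\sum_{|K_{ij}|>\varepsilon N}K_{ij}^2$$
is at most $\varepsilon^2$. Set $\hat\varepsilon=1$ if $A=0$. Always $\hat\varepsilon\le1$.

**Theorem 4.** *For all split sizes, almost surely*
$$\sup_x|\mathbb P(T\le x\mid\mathcal U)-\Phi(x)|\le C\hat\varepsilon.$$
*Consequently $\Delta\le C\,\mathbb E\hat\varepsilon$.*

**Corollary 5.** *Let the split be balanced, and let $k(x,y)=\exp(-|x-y|^2/2\hat w^2)$, where $\hat w$ is a median of the $\binom{n+m}2$ pairwise distances in the pooled sample. For every atomless $P$ on $\mathbb R^d$,*
$$\Delta\le C\Big(\frac{d^{1/4}}{\sqrt N}+\frac d{n+m}\Big).$$

The test with the median heuristic is therefore uniformly valid whenever $d=o(N)$, with no moment or smoothness assumption.

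### 2.4 A necessary and sufficient condition

Let $\rho$ be the largest Euclidean norm of a row or column of $A$, divided by the Frobenius norm $\|A\|_F$. Set $\rho=1$ if $A=0$.

**Theorem 6.** *Let $n,m\to\infty$ with $n/m$ bounded away from $0$ and $\infty$, and let the split be balanced. For any distributions $P_n$ and nonrandom symmetric kernels $k_n$,*
$$T\xrightarrow{d}N(0,1)\quad\Longleftrightarrow\quad\rho\xrightarrow{p}0.$$
*If $n=m$ is even, this also holds for symmetric kernels chosen from the unordered pooled sample.*

## 3 Conclusion and future work

We have determined the worst-case Gaussian approximation error of cross-MMD under each moment condition, and characterized its asymptotic normality for comparable sample sizes. We do not know the corresponding characterization when $n/m\to0$. We also do not know whether the term $d/(n+m)$ in Corollary 5 can be removed.

## A Background

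**Sampling schemes.** Let $(\Omega,\mu)$ be a probability space, let $n',m'\ge N\ge3$, and put $M=n'+m'$. A *sample* $Z_1,\dots,Z_M$ follows one of two schemes:

- In the *i.i.d. scheme*, the $Z_i$ are independent with law $\mu$.
- In the *finite scheme*, $\mu$ is uniform on $M$ points and the $Z_i$ list them in uniformly random order.

Put $\nu=(n'm'/M)^{1/2}$. Let $a_i=\nu/n'$ for $i\le n'$, and $a_i=-\nu/m'$ otherwise. Then
$$\sum a_i=0,\qquad\sum a_i^2=1,\qquad|a_i|\le N^{-1/2},\qquad\tfrac12(n'\wedge m')\le\nu^2\le n'\wedge m'.$$

**Fact 7** (Höglund, 1978). *In the finite scheme, if $\int y=0$ and $\int y^2=1$, then*
$$\sup_x\Big|\mathbb P\Big(\nu^{-1}\sum_{i\le n'}y(Z_i)\le x\Big)-\Phi(x)\Big|\le \frac C\nu\int|y|^3.$$

**Fact 8** (Hoeffding, 1963, Theorem 4). *The expectation of a continuous convex function of a real sample sum is no larger without replacement than with replacement.*

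**Lemma 9.** *In either scheme, for centered $y$, real weights $b_i$ and any index set $I$,*
$$\mathbb E\Big(\sum b_iy(Z_i)\Big)^2\le2\|y\|_2^2\sum b_i^2,\qquad\mathbb E\Big(\sum_{i\in I}a_iy(Z_i)\Big)^4\lesssim\|y\|_2^4+\frac{\|y\|_4^4}N.$$
*For Hilbert-valued $F$, a sum of $F(Z_i,Z_{i'})$ over $\ell$ disjoint index pairs has variance at most $C\ell\,\mathbb E|F(Z_1,Z_2)|^2$.*

*Proof.* Distinct $y(Z_i)$ have covariance $0$ or $-\|y\|_2^2/(M-1)$, which gives the first bound. For the second, split $I$ according to the sign of $a_i$, apply Fact 8, and expand the fourth power.

The last claim is immediate in the i.i.d. scheme. In the finite scheme, center $F$. The sum of $\langle F(e),F(e')\rangle$ over all ordered pairs $e,e'$ of distinct points is zero, and each $e$ overlaps at most $4M$ pairs. The covariance of two disjoint terms is therefore $O(\mathbb E|F|^2/M)$. ∎

**The functional (3).** This is a form of the $K$-functional of $g^2$ between $L^1$ and $L^2$. Part (ii) below is the usual splitting at a quantile (compare Holmstedt, 1970).

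**Lemma 10.**

1. *$[\cdot]_u^{1/2}$ is a norm, and $[g]_u\le[g']_u+[g'']_u$ whenever $g^2\le g'^2+g''^2$. For $p\in[2,4]$,*
$$u^{-1/2}\|g\|_2^2\le[g]_u\le u^{-(1-2/p)}\|g\|_p^2.$$
2. *Every set $S$ with $\mu(S)\le1/u$ satisfies $\int_Sg^2\le[g]_u$. One such set, called the exceptional set of $g$, also satisfies $\|g\mathbf 1_{S^c}\|_4^2\le\sqrt u\,[g]_u$.*
3. *For $h>0$, $\ \int g^2\mathbf 1\{|g|>h\sqrt u\}\le[g]_u+[g]_u^2/h^2$.*

*Proof.* (i) The first two claims follow from the definition. For the lower bound, take $w=u^{-1/2}$. For the upper bound, use Hölder's inequality and $\int w^q\le1/u$ for $q\ge2$.

(ii) The first claim uses $w=\mathbf 1_S$. Let $\ell\ge0$ be minimal with $\mu(g^2>\ell)\le1/u$, and take $S=\{g^2>\ell\}$. We may assume $\ell>0$, so that $\beta=\mu(g^2\ge\ell)\ge1/u$. The choice $w=\mathbf 1\{g^2\ge\ell\}/\sqrt{u\beta}$ gives $\ell\le u[g]_u$. With $F=g^2\mathbf 1_{S^c}$, the choice $w=F/\max(\ell,\sqrt u\|F\|_2)$ gives
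$$\|F\|_2^2\le[g]_u\max(u[g]_u,\sqrt u\|F\|_2).$$
Hence $\|F\|_2\le\sqrt u[g]_u$.

(iii) Use (ii) on $S$, and bound the integrand by $g^4/(h^2u)$ on $S^c$. ∎

## B Gaussian approximation of the cross-MMD statistic

### B.1 Statement of the general result

Take independent samples from $(\Omega_1,\mu_1)$ and $(\Omega_2,\mu_2)$, each in either scheme, with group sizes $(n_1,m_1)$ and $(n_2,m_2)$. Let $K\in L^2(\mu_1\otimes\mu_2)$ be centered in each variable, with $\|K\|_2=1$. Define $T$ by (1), using the kernel $K$.

Write the singular value decomposition as
$$K=\sum_lK_l,\qquad K_l=\lambda_l\,\phi_l\otimes\psi_l,\qquad\lambda_1\ge\lambda_2\ge\dots$$
Terms with $\lambda_l=0$ are omitted throughout. A *spectral piece* of $K$ is the sum of any subset of the $K_l$. For a kernel $H$, let $r_H(x)=\|H(x,\cdot)\|_2$ and $c_H(y)=\|H(\cdot,y)\|_2$.

**Theorem 11.** *Suppose that $\varepsilon>0$ satisfies*

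- *(a) $\|K\mathbf 1\{|K|>\varepsilon N\}\|_2\le\varepsilon$;*
- *(b) $\max([r_H]_N,[c_H]_N)\le\varepsilon(\|H\|_2+\varepsilon)$ for every spectral piece $H$.*

*Then $\Delta\le C\varepsilon$.*

Condition (b) with $H=K$ forces $\varepsilon\gtrsim N^{-1/2}$. We may therefore assume $N\ge3$ and $\varepsilon\le1$. The proof has four steps:

- **Step 1** proves small-ball bounds that remain valid after conditioning on most of a sample.
- **Step 2** bounds the error for a fixed witness $f$ by $C[f]_N/\|f\|_2^2$.
- **Step 3** controls the part of the witness outside the first two singular directions.
- **Step 4** sums over the possible sizes of the witness.

### B.2 Proof of the general result

Given a sample, pair the index $l$ with $n'+l$ for $l\le n'\wedge m'$. Partition all indices into blocks $I_1,I_2,I_3$ so that no pair is separated and each block contains at least a fifth of the pairs. Let $J_j$ index the pairs in $I_j$, and let $\mathcal F_j$ be the $\sigma$-field of events invariant under swaps within those pairs. Write
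$$L(v)=\sum_ia_iv(Z_i),\qquad L_j(v)=\sum_{i\in I_j}a_iv(Z_i).$$

Any function of the other two blocks is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the sum $L(v)$ is distributed as a constant plus
$$\sum_{l\in J_j}e_lD_l,\qquad D_l=\frac{v(Z_l)-v(Z_{n'+l})}{2\nu},\tag{4}$$
where the $e_l$ are independent uniform signs.

#### Step 1: Small-ball bounds

The first lemma uses the Fourier method of Esseen and Halász (1977); see also Tao and Vu (2012).

**Lemma 12.** *For finitely many vectors $D_l$ in a Hilbert space, let*
$$\kappa_q(t)=\inf_{\dim V\le q}\sum_l\min\{1,\operatorname{dist}(D_l,V)^2/t^2\},$$
*where $V$ ranges over linear subspaces. Then*
$$\sup_z\mathbb P\Big(\Big|\sum e_lD_l-z\Big|\le t\Big)\lesssim\prod_{q=0}^2\min\{1,\kappa_q(t)^{-1/2}\}.$$

*Proof.* Take $t=1$. Let $\Gamma$ be standard Gaussian on the span of $z$ and the $D_l$, and put $W=\sum_l\sin^2\langle\Gamma,D_l\rangle$. Since $e^{-|x|^2/2}=\mathbb Ee^{i\langle\Gamma,x\rangle}$, the probability is at most
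$$e^{1/2}\,\mathbb E\prod_l|\cos\langle\Gamma,D_l\rangle|\le e^{1/2}\,\mathbb Ee^{-W/2}.$$

For a subspace $V$, put $h_l=\min\{1,\operatorname{dist}(D_l,V)\}$ and $\kappa=\sum h_l^2$. If $\kappa>0$, Jensen's inequality gives
$$e^{-W/6}\le\sum_{l:h_l>0}\frac{h_l^2}\kappa\exp\Big(-\frac{\kappa\sin^2\langle\Gamma,D_l\rangle}{6h_l^2}\Big).\tag{5}$$
Given the projection of $\Gamma$ on $V$, the variable $\langle\Gamma,D_l\rangle$ is normal with standard deviation at least $h_l$. Its density modulo $\pi$ is at most $C/h_l$. Each exponential in (5) thus has conditional mean at most $C\kappa^{-1/2}$.

Write $e^{-W/2}$ as three factors $e^{-W/6}$. Expand the first by (5) with $V=\{0\}$. In its $l$-th term, expand the second with $V=\operatorname{span}(D_l)$. In the resulting $(l,l')$ term, expand the third with $V=\operatorname{span}(D_l,D_{l'})$. Factors for which $\kappa_q(1)\le1$ are instead bounded by $1$. Integrating in reverse order proves the lemma. ∎

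**Lemma 13.** *Let $v$ be a centered Hilbert-valued function with $\|v\|_2=1$ and $[\,|v|\,]_N\le\varepsilon$.*

1. *There is an event $E_j\in\mathcal F_j$ with $\mathbb P(E_j^c)\lesssim\varepsilon$, on which*
$$\sup_z\mathbb P(|L(v)-z|\le t\mid\mathcal F_j)\lesssim t\qquad\text{for all }t\ge\varepsilon.$$
2. *Suppose that a linear contraction $R$ and $\tau>0$ satisfy $\|Rv\|_2\le2\tau$ and $[\,|Rv|\,]_N\le\varepsilon\tau$. Suppose also that the eigenvalues of $\operatorname{Cov}(Rv)$ after the two largest sum to at least $\tau^2$. Then there is $E_j'\in\mathcal F_j$ with $\mathbb P((E_j')^c)\lesssim\varepsilon/\tau$ such that, on $E_j\cap E_j'$, the same probability is at most $Ct^3/\tau^2$ for all $t\ge\varepsilon$.*

*Proof.* Take $(R,\tau,q)=(\mathrm{Id},1,0)$ for (i), and $q=2$ for (ii). By (4), Lemma 12 and $\kappa_1\ge\kappa_2$, it suffices to show that $\kappa_q(t)\gtrsim\tau^2/t^2$ for all $t\ge\varepsilon$, outside an $\mathcal F_j$-event of probability $C\varepsilon/\tau$. We may assume $\varepsilon\le\tau/16$.

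Retain the pairs with $|Rv(Z_l)-Rv(Z_{n'+l})|\le8\varepsilon\sqrt N$. They satisfy $|RD_l|\le6\varepsilon$. By Lemma 10(iii), the second moment of this difference on the discarded event is at most
$$8\int|Rv|^2\mathbf 1\{|Rv|>4\varepsilon\sqrt N\}\le8(\varepsilon\tau+\tau^2/16)\le\tau^2.$$
Let $\Sigma$ be the sum of $RD_l\otimes RD_l$ over retained $l\in J_j$. It is $\mathcal F_j$-measurable, and
$$\mathbb E\Sigma\succeq\frac{|J_j|}{4\nu^2}\big(2\operatorname{Cov}(Rv)-\Pi\big),\qquad\Pi\succeq0,\quad\operatorname{tr}\Pi\le\tau^2.$$

Define $\operatorname{tr}_q\Sigma=\inf_{\dim V\le q}\operatorname{tr}(P_{V^\perp}\Sigma)$. Since $|J_j|\ge\nu^2/5$, we have $\operatorname{tr}_q\mathbb E\Sigma\ge\tau^2/20$. Moreover,
$$\operatorname{tr}_q\Sigma\ge\operatorname{tr}_q\mathbb E\Sigma-|\operatorname{tr}(\Sigma-\mathbb E\Sigma)|-\sqrt q\,\|\Sigma-\mathbb E\Sigma\|_{HS}.$$
By Lemma 9, both deviations have second moment at most $C\varepsilon^2|J_j|\,\mathbb E|RD_l|^2\lesssim\varepsilon^2\tau^2$. Hence $\operatorname{tr}_q\Sigma\ge\tau^2/40$, except with probability $C\varepsilon^2/\tau^2$.

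Finally, $\operatorname{dist}(D_l,V)\ge\operatorname{dist}(RD_l,RV)$, and the latter is at most $6t$ for retained pairs. Therefore $\kappa_q(t)\ge\operatorname{tr}_q\Sigma/(36t^2)$. ∎

#### Step 2: A fixed witness

We handle studentization by a concentration inequality with a random radius, in the spirit of Chen and Shao (2007).

**Lemma 14.** *Let $f\ne0$ be centered and square integrable. Let $T(f)$ be the statistic (1) computed from $f(Z_1),\dots,f(Z_M)$, with group sizes $n',m'$. In either scheme,*
$$\sup_x|\mathbb P(T(f)\le x)-\Phi(x)|\lesssim[f]_N/\|f\|_2^2.$$

*Proof.* Normalize $\|f\|_2=1$ and put $\delta=[f]_N\ge N^{-1/2}$. We may assume that $\delta$ is small and, by symmetry, that $n'\le m'$. Let $S$ be the exceptional set of $f$. Lemma 10(iii) gives
$$\int f^2\mathbf 1\{|f|>\sqrt N\}\le2\delta.\tag{6}$$
Consider first the finite scheme.

*The numerator.* Here $L=L(f)=\nu^{-1}\sum_{i\le n'}f(Z_i)$. Replace $f$ in this last sum by $\tilde f=f\mathbf 1\{|f|\le\sqrt{n'}\}$. By (6), the sum changes with probability at most $2\delta$. Also $|\int\tilde f|\le2\delta/\sqrt{n'}$, $\operatorname{Var}\tilde f=1+O(\delta)$, and
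$$\int|\tilde f|^3\le\sqrt{n'}\int_Sf^2+\|f\mathbf 1_{S^c}\|_4^2\le2\delta\sqrt{n'}.$$
Fact 7 now yields $\sup_x|\mathbb P(L\le x)-\Phi(x)|\lesssim\delta$.

*The denominator.* Let $L_X,L_Y$ be the contributions of the two groups to $\sum a_if(Z_i)$. When $\hat\sigma>0$, we have $T(f)=L/\sqrt{1+Q}$, where
$$1+Q=\sum a_i^2f(Z_i)^2-L_X^2/n'-L_Y^2/m'.\tag{7}$$
Put $Q_j=|Q_j'|+Q_j''+\delta$, with
$$Q_j'=\sum_{i\in I_j}a_i^2\Big((f^2\mathbf 1_{S^c})(Z_i)-\int_{S^c}f^2\Big),\qquad Q_j''=\sum_{i\in I_j}a_i^2(f^2\mathbf 1_S)(Z_i)\,\mathbf 1\{|a_if(Z_i)|\le1\}.$$
Then $\mathbb E(Q_j')^2\le2\delta^2$ and $\mathbb EQ_j''\le\delta$.

By (6), Lemma 9 and Markov's inequality, outside an event of probability $C\delta$ we have
$$\max_i|a_if(Z_i)|\le1,\qquad L_X^2/n'+L_Y^2/m'\le\delta,\qquad\sum_jQ_j\le\tfrac12.$$
In that case $|Q|\le\sum_jQ_j$, and so
$$|T(f)-L|\le|L||Q|\le\sum_{j,j'}|L_j(f)|\,Q_{j'}.\tag{8}$$

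Each summand in (8) has mean $O(\delta)$. For $Q'_{j'}$ and $\delta$, this follows from Cauchy–Schwarz. For $Q''_{j'}$, it follows from
$$\mathbb E[L_j(f)^2\mid Z_i]\lesssim1+a_i^2f(Z_i)^2.$$
To verify this, note that given $Z_i$, the other terms of $L_j(f)$ have a sum of bounded variance. Its mean is at most $\sqrt M|f(Z_i)|/(M-1)\le2$ in absolute value, because $|f|\le\sqrt M$.

Suppose that (8) holds and exactly one of $T(f)$ and $L$ is at most $x$. Then $|L-x|\le9|L_j(f)|Q_{j'}$ for some $j,j'$. This radius is $\mathcal F_{j''}$-measurable for $j''\notin\{j,j'\}$. Lemma 13(i), with $\varepsilon=\delta$, bounds the probability of that event by $C(\delta+\mathbb E|L_j(f)|Q_{j'})\lesssim\delta$. This settles the finite scheme.

*The i.i.d. scheme.* Condition on the unordered sample, with empirical measure $\hat\mu$, and let $\bar f=\int f\,d\hat\mu$. Splitting $f$ on $S$ gives
$$\mathbb E[f]_{N,\hat\mu}\le2\delta,\qquad\mathbb E\Big|\int f^2d\hat\mu-1\Big|\le3\delta,\qquad\mathbb E\bar f^2=1/M\le\delta.$$
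Thus $\mathbb E[f-\bar f]_{N,\hat\mu}\lesssim\delta$, and the empirical variance is at least $1/2$ except with probability $C\delta$. Apply the finite case to $f-\bar f$ and average. ∎

#### Step 3: The remainder after two singular directions

From now on, $L$ and $L_j$ refer to the second sample. Put
$$G=K-K_1-K_2,\qquad\tau=\|G\|_2,\qquad\tau_+=\max(\tau,\varepsilon),\qquad g_j=\sum_{i\in I_j}a_iG(\cdot,Z_i).$$
Condition (b) gives $\lambda_l^2[\phi_l]_N\le\varepsilon(\lambda_l+\varepsilon)$, and also $[\phi_l]_N\le1$. The same holds for $\psi_l$. Considering $\lambda_l\ge\varepsilon$ and $\lambda_l<\varepsilon$ separately, we obtain
$$\max([\phi_l]_N,[\psi_l]_N)\le2\varepsilon/\lambda_l.\tag{9}$$

**Lemma 15.** *For each $j$, $\ \mathbb E[g_j]_N\lesssim\varepsilon\tau_+$.*

*Proof.* Let $S$ be the union of the exceptional sets of $\phi_1,\phi_2,r_G$. Let $S'$ be the union of those of $\psi_1,\psi_2$. Put $K_0=(K_1+K_2)\mathbf 1\{x\notin S,\ y\notin S'\}$. By (9), $\|K_0\|_4^2\lesssim N\varepsilon^2$. Define
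$$\Lambda=\{(x,y):x\notin S,\ y\notin S',\ |K(x,y)|\le\varepsilon N\}.$$

By (a), the set $\{|K|>\varepsilon N\}$ has measure at most $N^{-2}$. Lemma 10(ii), (a), (b) and Cauchy–Schwarz give
$$\|G\mathbf 1_{\Lambda^c}\|_2^2\le3[r_G]_N+2[c_G]_N+2\varepsilon^2+2\|K_0\|_4^2/N\lesssim\varepsilon\tau_+.$$
On $\Lambda$, either $|G|\le2\varepsilon N$ or $|G|\le2|K_0|$. This gives the first of the following bounds, and the choice of $S$ gives the second:
$$\|G\mathbf 1_\Lambda\|_4^4\lesssim N^2\varepsilon^2\tau_+^2,\qquad\|r_{G\mathbf 1_\Lambda}\|_4^4\le N[r_G]_N^2\lesssim N\varepsilon^2\tau_+^2.$$

Center $G\mathbf 1_\Lambda$ and $G\mathbf 1_{\Lambda^c}$ in the second variable. They still sum to $G$, and these estimates hold up to constants. Let $g_j=g'+g''$ be the corresponding decomposition. Lemma 9 gives $\mathbb E\|g'\|_4^4\lesssim N\varepsilon^2\tau_+^2$ and $\mathbb E\|g''\|_2^2\lesssim\varepsilon\tau_+$. Now use
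$$[g_j]_N\le2\|g'\|_4^2/\sqrt N+2\|g''\|_2^2.\qquad∎$$

#### Step 4: Summing over the size of the witness

Let $v(y)=K(\cdot,y)\in L^2(\mu_1)$. Up to a positive factor, the witness is
$$f=L(v)=\zeta_1\phi_1+\zeta_2\phi_2+g_1+g_2+g_3,\qquad\zeta_l=\lambda_lL(\psi_l).$$
Put $s=\|f\|_2$. By (b), $[\,|v|\,]_N\le2\varepsilon$.

If $\tau>\varepsilon$, let $R$ multiply $\phi_l$ by $\theta_l=\min(1,\tau/\lambda_l)$ for $l=1,2$, and fix their orthogonal complement. Then $\|Rv\|_2^2\le3\tau^2$. Since $\lambda_3\le\tau$, the eigenvalues of $\operatorname{Cov}(Rv)$ after the two largest sum to $\tau^2$. Also
$$|Rv|^2=\theta_1^2c_{K_1}^2+\theta_2^2c_{K_2}^2+c_G^2,$$
so (b) gives $[\,|Rv|\,]_N\le6\varepsilon\tau$.

Apply Lemma 13 with $6\varepsilon$ in place of $\varepsilon$, using part (ii) only when $\tau>\varepsilon$. After enlarging constants, its bounds hold for all $t\ge\varepsilon$.

Let $\mathcal G$ be the event that $s>\varepsilon$, that every $E_j$ holds, and that every $E_j'$ holds if $s\le\tau$. We have $\mathbb P(s\le\varepsilon)\lesssim\varepsilon$. When $\tau>\varepsilon$, conditioning on $\mathcal F_j$ gives
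$$\mathbb P(E_j\setminus E_j',\ s\le\tau)\lesssim\tau\cdot\varepsilon/\tau.$$
Thus $\mathbb P(\mathcal G^c)\lesssim\varepsilon$.

If $Y\ge0$ depends on only one block, we may condition on $\mathcal F_j$ for a different block $j$. This gives
$$\mathbb E[Y;\ \mathcal G,\ s\le t]\lesssim t\min(1,t/\tau_+)^2\,\mathbb EY\qquad(t\ge\varepsilon).\tag{10}$$

In the following sums, $t$ runs over $2\varepsilon,4\varepsilon,8\varepsilon,\dots$. On $\mathcal G$, we have $s^{-2}\le4\sum_tt^{-2}\mathbf 1\{s\le t\}$. Lemma 15 and (10) therefore give
$$\mathbb E\Big[\frac{[g_j]_N}{s^2};\mathcal G\Big]\lesssim\varepsilon\tau_+\sum_t\frac{\min(1,t/\tau_+)^2}t\lesssim\varepsilon.$$
For $l=1,2$, we have both $\zeta_l^2\le s^2$ and $\zeta_l^2\le3\lambda_l^2\sum_jL_j(\psi_l)^2$. By (9) and (10),
$$[\phi_l]_N\,\mathbb E\Big[\frac{\zeta_l^2}{s^2};\mathcal G\Big]\lesssim\frac\varepsilon{\lambda_l}\sum_t\frac{\min(t^2,\lambda_l^2)}t\lesssim\varepsilon.$$

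Finally, apply Lemma 14 conditionally on the second sample. Since $[\cdot]_N^{1/2}$ is a norm,
$$\Delta\le\mathbb P(\mathcal G^c)+C\,\mathbb E\big[[f]_N/s^2;\mathcal G\big]\lesssim\varepsilon.$$
This proves Theorem 11. ∎

### B.3 Positive definite kernels (Theorems 1 and 2)

The statistic is unchanged if $k$ is replaced by $K=\bar k/\|\bar k\|_2$. Put $\varepsilon_0^2=[K]_{N^2}$. We verify the hypotheses of Theorem 11 with $\varepsilon=\sqrt2\,\varepsilon_0$. Condition (a) follows from Lemma 10(iii) with $u=N^2$ and $h=\varepsilon_0$.

The integral operator of $K$ is positive. Indeed, let $g$ be bounded, centered, and supported on a set where $k(x,x)$ is bounded. Taking expectations in $\sum_{i,j\le\ell}g(X_i)g(X_j)k(X_i,X_j)\ge0$ and letting $\ell\to\infty$ gives $\langle g,Kg\rangle\ge0$. Such $g$ are dense among centered functions, and $K$ annihilates constants. We may therefore take $\psi_l=\phi_l$.

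For $H=\sum_{l\in I}K_l$ and bounded $w,w'$, the identity behind the Schur product theorem reads
$$\mathcal B_H(w,w'):=\iint w(x)w'(y)H(x,y)^2=\sum_{l,l'\in I}\lambda_l\lambda_{l'}\Big(\int w\phi_l\phi_{l'}\Big)\Big(\int w'\phi_l\phi_{l'}\Big).$$
So $\mathcal B_H$ is positive semidefinite, and $\mathcal B_H(w,w)\le\mathcal B_K(w,w)$. If $w$ is admissible in (3) for $u=N$, then $w\otimes w$ is admissible for $u=N^2$. By Cauchy–Schwarz,
$$\int wr_H^2=\mathcal B_H(w,1)\le\mathcal B_K(w,w)^{1/2}\|H\|_2\le\varepsilon_0\|H\|_2.$$
Since $c_H=r_H$, condition (b) holds. Hence $\Delta\lesssim\varepsilon_0$.

Theorem 1 now follows from Lemma 10(i). For the second inequality of Theorem 2, split $K$ at height $\delta N$. Apply Lemma 10(i) with $p=4$ to the bounded part, whose squared $L^4$ norm is at most $\delta N$, and with $p=2$ to the rest. ∎

### B.4 Data-dependent kernels (Theorem 4)

Given $\mathcal U$, the kernel is fixed and the halves are independent samples in the finite scheme. Tied observations are treated as distinct points. We may assume $A\ne0$, and then $T$ is the statistic associated with the matrix $K$.

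Let $\varepsilon>\hat\varepsilon$. Condition (a) holds by definition. Every spectral piece satisfies $r_H\le r_K$ pointwise. Splitting according to whether $r_K>\varepsilon\sqrt N$ gives
$$[r_H]_N\le\varepsilon^2+N^{-1/2}\big\|r_H\mathbf 1\{r_K\le\varepsilon\sqrt N\}\big\|_4^2\le\varepsilon^2+\varepsilon\|H\|_2.$$
The same holds for columns. Apply Theorem 11 and let $\varepsilon\downarrow\hat\varepsilon$. ∎

### B.5 The median heuristic (Corollary 5)

Condition on the unordered pooled sample. Almost surely $\hat w>0$, so rescale to $\hat w=1$. Let $\Sigma$ be the empirical covariance operator of the kernel features, and put $\sigma=\|\Sigma\|_{HS}$. We first show that $\sigma\gtrsim d^{-1/2}$.

For independent draws $Z,Z'$ from the pooled empirical measure,
$$\mathbb P(|Z-Z'|\le1)\ge\tfrac12,\qquad\mathbb P(|Z-Z'|\ge1)\ge\tfrac13.$$
By the first inequality, we can translate so that $\mathbb P(|Z|\le1)\ge1/2$. By the second, every open ball of radius $1/2$ has mass at most $\sqrt{2/3}<5/6$. Hence
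$$\mathbb P(|Z|\le1,\ |Z-Z'|\ge\tfrac12)\ge\tfrac1{12}.$$

Expanding $e^{\langle x,y\rangle}$ gives a feature map whose first $d+1$ coordinates are $F(x)=(F_0(x),F_1(x))=e^{-|x|^2/2}(1,x)$. Suppose that $|x|\le1$ and $|F(x)-F(x')|\le0.1$. Then $F_0(x')\ge1/2$, and the identity
$$F_0(x')(x'-x)=F_1(x')-F_1(x)+(F_0(x)-F_0(x'))x$$
gives $|x-x'|\le0.4$. Therefore $|F(Z)-F(Z')|>0.1$ with probability at least $1/12$. It follows that $\operatorname{tr}\operatorname{Cov}F(Z)\ge c$, and so $\sigma\ge\|\operatorname{Cov}F(Z)\|_{HS}\ge c/\sqrt{d+1}$.

Let $\Sigma_1,\Sigma_2$ be the feature covariances of the two halves. Features have norm one, and each half is a simple random sample of size at least $(n+m)/3$. Thus $\mathbb E\|\Sigma_i-\Sigma\|_{HS}^2\lesssim1/(n+m)$. Both deviations are at most $\sigma/4$, except with probability $Cd/(n+m)$.

On this event, the mean square entry of $A$ equals $\langle\Sigma_1,\Sigma_2\rangle_{HS}\ge\sigma^2/4$. Each row or column has mean square at most $4\max_i\|\Sigma_i\|_{HS}\le5\sigma$, and $|A_{ij}|\le4$. Hence $r_i^2,c_j^2\le20/\sigma$ and $|K_{ij}|\le8/\sigma$. Together with $\hat\varepsilon\le1$, this gives
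$$\hat\varepsilon\lesssim(\sigma N)^{-1/2}\lesssim d^{1/4}/\sqrt N.$$
Theorem 4 completes the proof. ∎

## C Lower bounds and necessity

In this appendix $M=M_1$, and $W_1,\dots,W_M$ are the values of $\hat f$ on the first half. Put
$$s_W^2=\sum_i(W_i-\bar W)^2,\qquad y_i=(W_i-\bar W)/s_W,$$
with $y=0$ if $s_W=0$. Note that $\mathbb P(y=0)\le\mathbb P(T=0)\le2\Delta$.

### C.1 Proof of Theorem 3

The following lemma shows that errors from different witnesses cannot cancel.

**Lemma 16.** *If $n_1=m_1=N$ and the kernel is a function of $\mathcal U$, then $\mathbb E\sum y_i^4\lesssim\Delta+N^{-1/2}$.*

*Proof.* We may assume $N\ge3$. Condition on $\mathcal U$ and the labeled second half, and suppose $y\ne0$. Put $D_l=y_l-y_{N+l}$ and $L=\sum_{l\le N}D_l$. Then
$$T=L\,(1-L^2/2N)^{-1/2}\qquad\text{when }L^2<2N.$$

We have $\sum D_l^2\le2$ and $\sum D_l^2=1-2\sum y_ly_{N+l}$. Lemma 9 gives $\mathbb E|\sum D_l^2-1|\lesssim N^{-1/2}$. Jensen's inequality, applied given $y_l$, gives $\mathbb E\sum D_l^4\ge\frac12\sum y_i^4$.

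Given the unordered pairs, the signs of the $D_l$ are independent and uniform. Since $0\le\cos x\le e^{-x^2/2-x^4/12}$ for $|x|\le\sqrt2$, we obtain
$$\mathbb E\cos(\omega L)\le e^{-\omega^2/2}+CN^{-1/2}-c\,\omega^4\sum y_i^4\qquad(0\le\omega\le1).\tag{11}$$

Let $h(x)=\int_0^1(1-\omega)\cos(\omega x)\,d\omega=(1-\cos x)/x^2$. This function is bounded, and $h'$ is bounded and integrable. Since $\mathbb EL^2\le2$, splitting at $L^2=\sqrt N$ shows that $\mathbb E|h(T)-h(L)|\lesssim N^{-1/2}$.

Integrate (11) against $1-\omega$, remove the conditioning, and use $\mathbb P(y=0)\le2\Delta$. This gives
$$c\,\mathbb E\sum y_i^4\le\int h\,d\Phi-\mathbb Eh(T)+C(N^{-1/2}+\Delta).$$
The difference on the right is at most $\|h'\|_1\Delta$. ∎

The upper bound of Theorem 3 is Theorem 1. For the lower bound, write $\Delta_*$ for the supremum. Let each observation be $(U,V)$ with independent coordinates, where $U$ is a uniform sign, $\mathbb P(V=\pm1)=1/(2N)$ for each sign, and $V=0$ otherwise.

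For the kernel $uu'$, we have $|\bar k|\equiv1$. The numerator of $T$ vanishes with probability at least $\binom{2N}N4^{-N}$. Hence $\Delta_*\gtrsim N^{-1/2}$, and we may assume $N\ge16$.

Now put $\varepsilon=\min\{1,\frac12BN^{-(1-2/p)}\}$ and take
$$k((u,v),(u',v'))=uu'+\varepsilon Nvv'.$$
This kernel is centered and positive definite. It satisfies $\|k\|_2\ge1$ and $\|k\|_p\le1+\varepsilon N^{1-2/p}\le B$.

The witness is proportional to $\xi u+\varepsilon N\xi'v$, where $\xi$ and $\xi'$ are the signed sums of $U$ and $V$ over the second half. With probability at least $c\varepsilon$, we have $|\xi|\le\varepsilon\sqrt N$ and each half contains exactly one nonzero $V$.

On this event, one value of $\xi u+\varepsilon N\xi'v$ in the first half differs from the mean by at least $\varepsilon N/4$. The sum of squares of all these values is at most $4\varepsilon^2N^2$. Thus $\max_iy_i^2\ge1/64$, and Lemma 16 gives
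$$\varepsilon\lesssim\Delta_*+N^{-1/2}\lesssim\Delta_*.\qquad∎$$

### C.2 Proof of Theorem 6

Constants here may depend on the bounds for $n/m$. We have $r_i^2\le M_1\rho^2$, $c_j^2\le M_2\rho^2$ and $K_{ij}^2\le M_1M_2\rho^2$. Therefore $\hat\varepsilon\le\rho(n+m)/N$, and sufficiency follows from Theorem 4.

Suppose now that $T\xrightarrow{d}N(0,1)$. Then $\Delta\to0$ and $\mathbb P(y=0)\to0$. We first show that
$$\sum y_i^4\xrightarrow{p}0.\tag{12}$$
In the data-dependent case of the theorem, this is Lemma 16. Steps 1 and 2 prove it for nonrandom kernels, where the $W_i$ are i.i.d. given the second half.

**Step 1: Reduction to a self-normalized sum.** Put $\gamma=n_1/M$. Encode the labels $X$ and $Y$ as $\sqrt{(1-\gamma)/\gamma}$ and $-\sqrt{\gamma/(1-\gamma)}$. By exchangeability, we may take the label vector $\eta$ to be a uniformly random arrangement independent of $W$. By (7),
$$T=\frac{\sum y_i\eta_i}{(\sum y_i^2\eta_i^2)^{1/2}}+o_P(1).$$

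We use the coupling of Hájek (1960). Draw i.i.d. labels $\eta_i^*$, each of type $X$ with probability $\gamma$. Obtain $\eta$ by changing uniformly chosen labels of the overrepresented type. The expected number of changes is at most $\sqrt M$. Exchangeability, $\sum y_i=0$ and $\sum y_i^2\le1$ give
$$\mathbb E\Big(\sum y_i(\eta_i-\eta_i^*)\Big)^2+\mathbb E\sum y_i^2\,|\eta_i^2-\eta_i^{*2}|\lesssim M^{-1/2}.$$
We may therefore replace $\eta$ by $\eta^*$.

Next let $\theta$ be the mean of $\hat f$ at $\ell=\lfloor\sqrt M\rfloor$ additional independent observations. The centered sum of squares of all $M+\ell$ values is
$$s_+^2=s_W^2+s_\ell^2+\frac{M\ell}{M+\ell}(\bar W-\theta)^2,$$
where $s_\ell^2$ is that of the new values. Given the unordered values, the last two terms have means $(\ell-1)s_+^2/(M+\ell-1)$ and $s_+^2/(M+\ell-1)$. Hence $s_W/s_+\to1$ and $\sqrt M|\bar W-\theta|/s_W\to0$ in probability.

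The vector $((W_i-\theta)/s_W)_i$ is thus within $o_P(1)$ of $y$ in Euclidean norm. Both vectors are independent of $\eta^*$. Set
$$D_i=(W_i-\theta)\eta_i^*,\qquad z_i=D_i\Big/\Big(\sum_jD_j^2\Big)^{1/2},\qquad T^*=\sum z_i,$$
with $z=0$ if $D=0$. Then $T-T^*=o_P(1)$, and the $D_i$ are i.i.d. given $\theta$ and the second half.

The $\eta_i^*$ are centered, and their absolute values are bounded away from $0$ and $\infty$. Hoeffding's inequality, applied given $W$ and $\theta$, bounds every moment of $T^*$ uniformly. Hence $\mathbb ET^{*2}\to1$ and $\mathbb ET^{*4}\to3$.

**Step 2: The moment argument.** This step follows Giné, Götze and Mason (1997). Write
$$\langle e_1,\dots,e_r\rangle=\mathbb E\sum z_{i_1}^{e_1}\cdots z_{i_r}^{e_r},$$
where the sum is over distinct indices. Let $m_e(t)$ be the mean of $D_1^e\exp(-tD_1^2)$ given $\theta$ and the second half. For positive exponents with sum $2b$, the gamma integral gives
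$$\langle e_1,\dots,e_r\rangle=\frac{M!}{(M-r)!\,\Gamma(b)}\ \mathbb E\int_0^\infty t^{b-1}m_{e_1}\cdots m_{e_r}\,m_0^{M-r}\,dt.$$
Cauchy–Schwarz in this representation yields
$$\langle3,1\rangle^2\lesssim\langle1,1\rangle\langle3,3\rangle,\qquad\langle1,1,1,1\rangle^2\lesssim\langle1,1\rangle\langle1,1,1,1,1,1\rangle.$$
The last factor in each inequality is bounded. Indeed, it is the mean of a fixed polynomial in $T^*$ and the power sums $\sum z_i^e$ with $e\ge2$, which lie in $[-1,1]$.

Since $\mathbb ET^{*2}=\mathbb P(z\ne0)+\langle1,1\rangle$, we have $\langle1,1\rangle\to0$. So $\langle3,1\rangle$, $\langle1,1,1,1\rangle$ and $\langle2,1,1\rangle=\langle1,1\rangle-2\langle3,1\rangle$ all tend to zero. Expanding the fourth power gives
$$\mathbb ET^{*4}=\langle4\rangle+3\langle2,2\rangle+o(1)=3-2\langle4\rangle+o(1).$$
Thus $\langle4\rangle\to0$. By Step 1, this implies (12).

**Step 3: Rows.** If $A=0$ then $y=0$, so $\mathbb P(A=0)\to0$. Condition on $\mathcal U$ with $A\ne0$. Up to reordering, $y$ is the normalization of the vector $F_i=\sum_ja_jA_{i\pi(j)}$, where $\pi$ is a uniform permutation and $a_j$ are the second-half weights.

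We have $\mathbb EF_i^2=\sum_jA_{ij}^2/(M_2-1)$. Since $M_2\lesssim N$, Lemma 9 gives $\mathbb EF_i^4\lesssim(\mathbb EF_i^2)^2$. By the Paley–Zygmund inequality, $F_i^2\ge\frac12\mathbb EF_i^2$ with probability at least some $c_0>0$. By Markov's inequality, $|F|^2>(2/c_0)\mathbb E|F|^2$ with probability at most $c_0/2$.

Apply this to the longest row. Writing $\rho_{\rm row}$ for its norm divided by $\|A\|_F$, we obtain
$$\mathbb E\Big[\sum y_i^4\,\Big|\,\mathcal U\Big]\gtrsim\rho_{\rm row}^4.$$
Since $\sum y_i^4\le1$, (12) gives $\rho_{\rm row}\xrightarrow{p}0$.

**Step 4: Columns.** If $M_1=M_2$, then $A$ and $A^\top$ have the same law, and the proof is complete. This includes the data-dependent case.

Otherwise $M_2-M_1\in\{1,2\}$. Add that many independent observations to the first half, and let $A^+$ be the resulting square, doubly centered matrix. By exchangeability, the new rows carry an expected share of at most $2/M_2$ of $\|A^+\|_F^2$. The matrix $A$ is obtained by deleting these rows and adding their sum, divided by $M_1$, to each remaining row.

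Hence $A$, padded with zero rows, is within $o_P(\|A^+\|_F)$ of $A^+$ in Frobenius norm. The row ratios of the two matrices differ by $o_P(1)$, and so do their column ratios. The law of $A^+$ is invariant under transposition, so the column ratio of $A$ also tends to zero. Therefore $\rho\xrightarrow{p}0$. ∎
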